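# Regularity of Benign Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benign autoencoder is an unbiased compression of the data that maximizes the expected value of a score $W$. The same problem is studied as moment persuasion and as backward martingale transport. Its outputs are known to lie inside Lipschitz graphs, which leaves open whether they fill a manifold and whether that manifold is smooth. We prove a regularity theorem in every dimension, for any $C^4$ score and any positive Hölder density on a bounded convex domain. Near almost every output at which $W$ has an invertible Hessian and no double tangent plane, the outputs fill a $C^{2,\beta}$ manifold whose dimension is the number of positive Hessian eigenvalues. There, their law has a positive continuous density and the autoencoder is a $C^{1,\beta}$ submersion. Exceptional points occur already for a cubic score. For nondegenerate quadratic scores the manifold has no holes, and in the plane it has no exceptional points inside the domain.

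## 1 Introduction

Generative models with a bottleneck rest on a geometric picture. Good outputs form a smooth surface of low dimension, the encoder projects the data onto it, and new content is produced by sampling from a density on it. Malamud, Xu and Didisheim [14] proposed to derive this picture from optimality. They maximize $\mathbb E[W(\mathbb E[X\mid Z])]$ over all encodings $Z$ of the data $X$, with no restriction on the code. They place the optimal outputs inside Lipschitz graphs and, under nondegeneracy conditions, compute the Hausdorff dimension of the output set.

These facts fall short of the picture. A full-dimensional subset of a Lipschitz graph can be totally disconnected. It need not admit a smooth decoder, and it need not have the curvature that the first-order conditions of the problem refer to.

This paper proves that optimality forces smoothness. Theorem 1 is a partial regularity theorem for general scores in all dimensions. Theorem 2 treats quadratic scores, and gives full interior regularity for the planar problem of Rochet and Vila [17] and Rayo and Segal [16].

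The manifold solves an elliptic system whose coefficients are integrals over *pools*, the sets of data that share an output. There are three obstacles. The law of the output is unknown, so it cannot be assumed to have a density. A pool is cut off by distant parts of the manifold, so the system is nonlocal. Finally, a pool can reach the focal set of the manifold, where the encoder degenerates.

We first show that each output lies deep inside its pool, which bounds the density of the output on every slice of the data. We then linearize the system by comparing two transport maps on each slice. The density bound is what makes the degenerate slices and the long-range interactions negligible.

## 2 Background

The problem is the case of Bayesian persuasion [10] in which payoffs depend on the posterior mean. Its dual variable is a convex price function [4, 5]. The dimension reduction results of [14] go back to Malamud and Schrimpf [15]. Extreme points of the feasible set are studied in [11, 18]. These papers describe which states are pooled, rather than how smoothly the pools vary.

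Kramkov and Xu [13] solved the problem with $W(a)=a_1a_2$ in terms of a maximal monotone set. Kramkov and Sîrbu [12] extended this to all nondegenerate quadratic forms, and interpreted the optimal set as a pseudo-Euclidean version of the principal curves of [9]. They also showed that the segment from a data point to its output can be prolonged within the pool. Lemma B.1(b) is a uniform version of that fact. To my knowledge, no general regularity beyond Lipschitz was known, even in the plane.

For optimal transport between two given densities, the corresponding results are Caffarelli's theorem [1] and the partial regularity theorems [3, 6, 8]. Our scheme of energy estimate, linear approximation and iteration is classical for elliptic systems [7], and was brought to optimal transport by Goldman and Otto [8]. Those theorems do not apply here, because one marginal is free and lives on an unknown set of lower dimension.

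## 3 Preliminaries on Autoencoders

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. The data $X$ take values in $\Omega$ and have a density $\rho\in C^{0,\alpha}(\overline\Omega)$, where $0<\alpha\le1$ and $\rho>0$ on $\overline\Omega$. The score is $W\in C^4(\mathbb R^d)$.

We identify an autoencoder with its output $A=\mathbb E[X\mid Z]$. Thus an *autoencoder* is a random vector $A$, possibly using extra randomness, such that $\mathbb E[X\mid A]=A$. It is *optimal*, or benign, if it maximizes $\mathbb E[W(A)]$. We write $\mu$ for the law of an optimal $A$ and $\Xi$ for the support of $\mu$. The set $\Xi$ is the optimal feature manifold of [14].

Let $\nu(a)$ be the number of positive eigenvalues of $D^2W(a)$, and let
$$\ell_a(y)=W(a)+\nabla W(a)\cdot(y-a).$$

## 4 Regularity of Optimal Encoders

If $W$ is affine, every autoencoder is optimal, so some nondegeneracy is needed. We impose it point by point.

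**Definition.** A point $a\in\Omega$ is *simple* if $D^2W(a)$ is invertible and $\ell_a\ne\ell_{a'}$ for all $a'\in\overline\Omega\setminus\{a\}$. The set of simple points is denoted by $\mathcal S$.

The set $\mathcal S$ does not depend on $\rho$. It is open, by compactness and the inverse function theorem. If $\nabla W$ is injective on $\overline\Omega$ and $D^2W$ is invertible, then $\mathcal S=\Omega$. This is the setting of the exact dimension statement in [14].

### 4.1 Examples

**Quadratic scores.** For a nondegenerate quadratic form, $\mathcal S=\Omega$. The case $W(a)=a_1a_2$ is the disclosure problem of [16]. It also describes the insider trading equilibrium of [17]: $X$ consists of the noise order and the asset value, $A$ consists of the total order and the price, and $\Xi$ lies on the graph of the pricing rule [13].

**A singular point.** Let $X$ be uniform on $(-1,1)^2$ and $W(a)=-a_1^3-a_2^2$. Put $A=(X_1,0)$ if $X_1<-\frac12$, and $A=(\frac14,0)$ otherwise. Define $p(y)=-y_1^3$ for $y_1\le-\frac12$ and $p(y)=\frac1{32}-\frac3{16}y_1$ otherwise. Then $p$ is convex, $p\ge W$, and $\mathbb Ep(X)=\mathbb EW(A)$. By Jensen's inequality, $A$ is optimal. Here $\Xi$ is a segment together with a point, and the segment ends at the simple point $(-\frac12,0)$. So $\Xi$ need not be a manifold without boundary at every simple point.

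### 4.2 Solution

Set $\gamma=1/(d+4)$ and $\beta=\min\{\alpha/2,\gamma/16\}$.

**Theorem 1 (Partial regularity).** *For every optimal autoencoder there is a relatively open set $\Xi_{\rm reg}\subset\Xi\cap\mathcal S$ with $\mu(\mathcal S\setminus\Xi_{\rm reg})=0$ and the following properties.*

1. *Near each $a\in\Xi_{\rm reg}$, the set $\Xi$ is an embedded $C^{2,\beta}$ manifold without boundary, of dimension $\nu(a)$. The form $D^2W(a)$ is positive definite on its tangent space.*
2. *On this manifold, $\mu$ has a continuous, strictly positive density with respect to surface measure.*
3. *There are an open set $\Omega_{\rm reg}\subset\Omega$ and a locally $C^{1,\beta}$ submersion $\mathcal A:\Omega_{\rm reg}\to\Xi_{\rm reg}$ such that, up to null events, $\{X\in\Omega_{\rm reg}\}=\{A\in\mathcal S\}$ and $A=\mathcal A(X)$ on this event. The fiber $\mathcal A^{-1}(a)$ is a relatively open convex set of dimension $d-\nu(a)$ that contains $a$.*
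4. *At every $a\in\Xi_{\rm reg}$,*
$$\int_{\mathcal A^{-1}(a)}(y-a)\,\mathcal J_a(y)\,\rho(y)\,d\mathcal H^{d-\nu(a)}(y)=0,\tag{1}$$
*where $\mathcal J_a(y)$ is the determinant of the Hessian at $a$ of the function $a'\mapsto-\ell_{a'}(y)$ on $\Xi$.*

When $\mathcal S=\Omega$, these conclusions hold with probability one. Equation (1) is a second-order integro-differential system for $\Xi$. A system of this type appears in [14] under regularity assumptions on a candidate solution. Theorem 1 shows that the optimum solves it classically.

A nondegenerate indefinite quadratic form can be written as $W(w,z)=\frac12(|w|^2-|z|^2)$ in linear coordinates $(w,z)\in\mathbb R^\nu\times\mathbb R^{d-\nu}$.

**Theorem 2 (Quadratic scores).** *Let $W$ be such a form.*

1. *There is a $1$-Lipschitz map $F:\mathbb R^\nu\to\mathbb R^{d-\nu}$ with $\Xi\cap\Omega=\operatorname{graph}(F)\cap\Omega$. Moreover, $W(a-a')>0$ for distinct $a,a'\in\Xi\cap\Omega$.*
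2. *If $d=2$, Theorem 1 holds with $\Xi_{\rm reg}=\Xi\cap\Omega$.*

In the insider trading model, this means that wherever the pair (order, price) lies in $\Omega$, the price is a $C^{2,\beta}$ function of the order, and the price impact is finite and strictly positive.

## 5 Discussion

**Limitations.** The data have bounded convex support, and the exponent $\beta$ is not optimized. Theorem 1 says nothing about outputs that are not simple, and these can carry positive mass. The exceptional set is shown to be $\mu$-null, with no bound on its dimension. I do not know whether it is empty for quadratic scores when $d\ge3$.

**Conclusion.** The optimization allows arbitrary measurable and random codes. At almost every simple output it nevertheless selects a smooth manifold, a latent density and a differentiable projection. The compressibility dimension is therefore the dimension of an actual smooth latent space.

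# Appendix

## A Introduction

The proofs are organized as follows.

- Section B constructs the price function and shows that pools are balanced.
- Section C introduces local coordinates, proves the density bound, and shows that almost every output is a *good* point.
- Section D proves the linearization lemma, which is the main estimate.
- Section E iterates it to obtain smoothness near good points.
- Sections F and G prove Theorems 1 and 2.

We use the theorems of Alexandrov, Kirszbraun and Rellich, and interior estimates for elliptic systems with constant coefficients [7]. We also use Campanato's criterion [2]: a continuous function is locally $C^{2,\beta}$ if, on all small balls, its root mean square distance from the polynomials of degree at most two is at most $Cr^{2+\beta}$, where $r$ is the radius. We call such polynomials quadratic. The symbol $B_r$ denotes the open ball of radius $r$ about the origin, and $\operatorname{avg}_E$ the mean over $E$.

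## B Prices and Balanced Pools

Part (a) of the next lemma is the duality of [4, 5]. We derive it from the finite approximation used in [14], because this also yields (b).

**Lemma B.1.** *Optimal autoencoders exist. There are a convex Lipschitz function $p\ge W$ on $\overline\Omega$ and $\theta\in(0,1)$ such that every optimal $A$ satisfies:*

*(a) $p(a)=W(a)$ and $\ell_a\le p$ for all $a\in\Xi$, and $p(X)=\ell_A(X)$ almost surely;*

*(b) almost surely on $\{A\in\mathcal S\}$, there is $X^-\in\overline\Omega$ with $A=\theta X+(1-\theta)X^-$ and $p(X^-)=\ell_A(X^-)$.*

*Proof.* **Discrete approximation.** An encoder with at most $k$ codes is a family of weights $\pi_i\ge0$ on $\Omega$ with sum one. Its value is $\sum m_iW(a_i)$, where $m_i=\int\pi_i\rho$ and $m_ia_i=\int y\pi_i\rho$. A maximizer $A_k$ exists by weak* compactness. Discard unused codes and merge codes with equal means.

Moving a small fraction of the weight $\pi_i$ on a set $E$ to code $j$ changes the value at the rate $\int_E(\ell_{a_j}-\ell_{a_i})\pi_i\rho$. Hence, with $p_k=\max_j\ell_{a_j}$, the weight $\pi_i$ vanishes a.e. outside the convex set $C_i=\{p_k=\ell_{a_i}\}\cap\overline\Omega$. If $a_i$ is simple, then $\ell_{a_i}$ differs from the other $\ell_{a_j}$. So $\pi_i=1_{C_i}$ a.e., and $a_i$ is the $\rho$-barycenter of $C_i$.

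Put $\theta=2^{-d-1}\min\rho/\max\rho$. For simple $a_i$ and $y\in C_i$, we claim that $y^-=(a_i-\theta y)/(1-\theta)$ lies in $C_i$. This is a crude form of Minkowski's centroid inequality. If it failed, some affine $\lambda\ge0$ on $C_i$ would have $\lambda(y^-)<0$, that is, $\lambda(a_i)<\theta\lambda(y)$. But $\lambda\ge\lambda(y)/2$ on $(y+C_i)/2$, which carries at least the fraction $2\theta$ of the mass of $C_i$. This is a contradiction.

**Continuous limit.** Along a subsequence, $p_k\to p$ uniformly and $(A_k,X)$ converges in law to a pair $(A^*,X)$ with $\mathbb E[X\mid A^*]=A^*$. Any autoencoder is approximated by finite ones, by merging its outputs within small cubes. So $A^*$ is optimal.

Every point in the support of the limit law is a limit of points in the supports of the approximating laws, and $\mathcal S$ is open. Hence $\ell_{A^*}\le p$, $p(X)=\ell_{A^*}(X)$, and (b) holds for $A^*$. Revealing $X$ with a small probability when $X\in E$ changes the value at the rate $\mathbb E[(W(X)-\ell_{A^*}(X))1_E(X)]$. This rate is nonpositive for every $E$, so $p\ge W$.

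Differentiating along segments from $a$ now shows that
$$p(a)=W(a),\ a\in\overline\Omega\quad\Longrightarrow\quad\ell_a\le p.\tag{2}$$
For any optimal $A$ we have $\mathbb EW(A)\le\mathbb Ep(A)\le\mathbb Ep(X)=\mathbb EW(A^*)$, so equality holds throughout. Together with (2) and $\mathbb E\ell_A(X)=\mathbb EW(A)$, this gives (a). In particular, $\ell_A$ is almost surely the tangent function of $p$ at $X$. This function determines whether $A$ is simple, and in that case it determines $A$. So (b) passes from $A^*$ to $A$. ∎

By continuity, $p=\max_{a\in\Xi}\ell_a$. We call $a\in\Xi$, or its slope $\nabla W(a)$, *active* at $y$ if $\ell_a(y)=p(y)$. The *pool* of $a$ is the convex set of $y\in\Omega$ at which $a$ is active. Limits of active points are active. Fix a Borel set $\Omega_0\subset\Omega$ of full measure on which $p$ has a second-order Taylor expansion and on which (b) holds whenever the active point is simple.

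## C The Optimal Feature Manifold in Local Coordinates

Fix $a^*\in\Xi\cap\mathcal S$, and put $\nu=\nu(a^*)$ and $n=d-\nu$. Assume $\nu,n\ge1$; the other cases are treated in Section F. Choose linear coordinates $y=(w,z)\in\mathbb R^\nu\times\mathbb R^n$ with $D^2W(a^*)=\operatorname{diag}(I,-I)$. Write slopes as $q=(x,v)$, and let $q^*=(x^*,v^*)=\nabla W(a^*)$. Let $U=U_1\times U_2\subset\mathcal S$ be a product of closed balls, centered at $a^*$, on which $W_{ww}\ge\frac12I$ and $W_{zz}\le-\frac12I$.

Let $\Gamma=\nabla W(\Xi)$. A supporting affine function of $p$ is determined by its slope $q\in\Gamma$, and we write it as $\ell^q(y)=q\cdot y-H(q)$. Since $a^*$ is simple, points of $\Xi$ with slope near $q^*$ are near $a^*$. So near $q^*$, the function $H$ agrees on $\Gamma$ with the local Legendre transform of $W$, which is $C^4$ and has gradient $(\nabla W)^{-1}$. We use this transform to define $H$ and $\ell^q$ on a ball $V_0$ about $q^*$. Take $V_0$ so small that $\nabla H(V_0)$ lies in the concentric half of $U$ and $D^2H\le\operatorname{diag}(2I,-\frac12I)$ on $V_0$.

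For $q\in\Gamma\cup V_0$ and $q'\in V_0$, put $b(q,q')=H(q)-H(q')-\nabla H(q')\cdot(q-q')$. Then
$$\ell^q(y)-\ell^{q'}(y)=(q-q')\cdot(y-\nabla H(q'))-b(q,q'),\tag{3}$$
$$b(q,q')\le|x-x'|^2-\tfrac14|v-v'|^2\qquad\text{if }q,q'\in V_0.\tag{4}$$

The next lemma fills any holes of $\Gamma$ with slopes that remain usable as competitors, and proves the density bound.

**Lemma C.1.** *There are a ball $B$ about $x^*$ and a continuous map $f:B\to\mathbb R^n$ such that, with $q(x)=(x,f(x))$ and $V=V_0\cap(B\times\mathbb R^n)$:*

*(a) $\ell^{q(x)}\le p$ for all $x\in B$, and $\Gamma\cap V\subset q(B)\subset V$.*

*(b) On $\Omega_V=\{y\in\Omega_0:\nabla p(y)\in V\}$, define $x(y)$ by $\nabla p(y)=q(x(y))$. For every $z$ and every Borel set $E$,*
$$|\{w:(w,z)\in\Omega_V,\ x(w,z)\in E\}|\le C|E|.\tag{5}$$

*Proof.* (a) The function $\Psi_x(z)=\min_{w\in U_1}(W(w,z)-x\cdot w)$ is strictly concave. So $p(w,z)-x\cdot w-\Psi_x(z)$ is convex and nonnegative on $U$, and its minimizers share one coordinate $z(x)$. For $x=x^*$ it vanishes at $a^*$. It vanishes nowhere else, because $p\ge W$ and $W$ is strictly convex in $w$. Hence, for $x$ near $x^*$, any minimizer $y$ is interior to $U$.

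Let $w(x)$ attain $\Psi_x(z(x))$. By uniqueness, $a(x)=(w(x),z(x))$ is continuous in $x$, and it is interior for $x$ near $x^*$. Then $W_w(a(x))=x$. Put $f(x)=W_z(a(x))$, which equals $\nabla\Psi_x(z(x))$ by the envelope theorem. Minimality of $y$ gives $q(x)\in\partial p(y)$. Since $y$ and $a(x)$ have the same $z$-coordinate, $\ell_{a(x)}(y)\le W(y)\le p(y)$. Therefore $\ell^{q(x)}=\ell_{a(x)}\le p$.

Shrink $B$ so that $q(B)\subset V_0$. If $q'=(x,v)\in\Gamma\cap V$, then (3) at $y=\nabla H(q')$ gives $b(q(x),q')\ge0$. By (4), $v=f(x)$.

(b) Let $y$ and $y'=y+(u,0)$ lie in $\Omega_V$, and let $a$ be active at $y$. The convex function $p-\ell_a$ vanishes at $y$ and at the point $y^-$ of Lemma B.1(b). For a small fixed $\tau>0$, the point $a+\theta\tau(u,0)$ lies in $U$. It equals $\theta(y+\tau(u,0))+(1-\theta)y^-$. Using $p\ge W$ and then convexity,
$$\tfrac14\theta^2\tau^2|u|^2\le(p-\ell_a)(a+\theta\tau(u,0))\le\theta\tau\,(p-\ell_a)(y')\le\theta\tau\,(x(y')-x(y))\cdot u.$$
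So on each slice, $w$ is a Lipschitz function of $x$, with a uniform constant. This gives (5). ∎

Let $h(x)$ be the $z$-coordinate of $a(x)=\nabla H(q(x))$. Let $K(x)\subset\mathbb R^n$ be the projection of the convex set $\{y\in\Omega:p(y)=\ell^{q(x)}(y)\}$ to the $z$-coordinate.

We call $x_0\in B$ *good* if $q_0=q(x_0)\in\Gamma$, $h(x_0)\in\operatorname{int}K(x_0)$, $f$ has a second-order Taylor expansion at $x_0$, and for some $c>0$,
$$b(q,q_0)\ge c|q-q_0|^2\qquad\text{for all }q\in\Gamma\cup q(B).\tag{6}$$

**Lemma C.2.** *For a.e. $y=(w,z)\in\Omega_V$, the point $x(y)$ is good and $z\in\operatorname{int}K(x(y))$.*

*Proof.* Boundaries of convex sets are null. By Fubini's theorem and (5), $z\in\operatorname{int}K(x(y))$ for a.e. $y\in\Omega_V$. Since $h(x)$ is the conditional mean of $z$, also $h(x(y))\in\operatorname{int}K(x(y))$ a.e.

Let $y\in\Omega_V$ and $x_0=x(y)$. Then $(p-\ell^{q_0})(y+u)\le C|u|^2$ for small $u$. By Lemma B.1(b) and convexity, the same bound holds at $a(x_0)+u$, with another constant. So (3) gives $(q-q_0)\cdot u-b(q,q_0)\le C|u|^2$ whenever $\ell^q\le p$. Taking for $u$ a small multiple of $q-q_0$ proves (6).

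Let $E_k$ be the set of $x_0$ such that $h(x_0)\pm\mathbf e_i/k\in K(x_0)$ for all $i$. Apply (3) and (4) at the corresponding points of $\Omega$. They show that each $f_i$ is touched at $x_0\in E_k$, from above and from below on all of $B$, by paraboloids with Hessians $\pm2kI$. Taking envelopes, we squeeze $f_i$ between a semiconvex and a semiconcave function that agree on $E_k$. By Alexandrov's theorem, both have second-order expansions at a.e. point of $E_k$. At density points of $E_k$ the two expansions coincide. Hence $f$ has a second-order expansion a.e. on $\bigcup_kE_k$, and (5) completes the proof. ∎

## D Linearization

In the next lemma, $g$ plays the role of the rescaled difference between $f$ and a quadratic polynomial. The parameter $\zeta$ labels the slices of the data, and $x(w,\zeta)$ is the encoder. The matrix $M(\zeta)$ may be singular or indefinite on some slices.

**Lemma D.1.** *For each $\Lambda\ge1$ there is $\sigma\in(0,\frac14)$ such that, for each $N\ge1$, the following holds for all sufficiently small $\varepsilon$. Put $L=\varepsilon^{-2}$ and $t=\varepsilon^\gamma$. Suppose that we are given:*

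- *a convex set $K\subset\mathbb R^n$ with $B_{1/\Lambda}\subset K\subset B_\Lambda$, and a Borel weight $\omega:K\to[1/\Lambda,\Lambda]$;*
- *an affine family $M(\zeta)$ of symmetric $\nu\times\nu$ matrices with $M(0)\ge I/\Lambda$ and $\|M\|\le\Lambda$ on $K$;*
- *continuous maps $g:\overline B_L\to\mathbb R^n$ and $e:\overline B_L\to[-\varepsilon^2/2,\varepsilon^2/2]$, where $\overline B_L\subset\mathbb R^\nu$;*
- *a Borel set $Y\subset\mathbb R^\nu\times K$ containing almost all of $B_{2\Lambda}\times K$, and a Borel map $x:Y\to\overline B_L$.*

*Assume the following.*

*(H1) $\operatorname{avg}_{B_1}|g|^2\le\varepsilon^2$. Also $|g(x')|\le N\varepsilon(1+|x'|)^{2+\beta}+g_0(x')$, where $0\le g_0\le t$ and $g_0$ has $L^2$ norm at most $N\varepsilon$ on every unit ball.*

*(H2) $x(w,\zeta)$ maximizes $w\cdot x'-\frac12x'\cdot M(\zeta)x'+\zeta\cdot g(x')+e(x')$ over $x'\in\overline B_L$.*

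*(H3) $|\{w:(w,\zeta)\in Y,\ x(w,\zeta)\in E\}|\le N|E|$ for all $\zeta$ and all Borel $E$.*

*(H4) $\big|\int_Y\zeta\cdot\xi(x)\,\omega\,dw\,d\zeta\big|\le N\varepsilon^{3/2}\|\xi\|_{L^1}$ for all bounded Borel $\xi$ vanishing outside $B_1$.*

*Then there is a quadratic polynomial $Q$ with*
$$\operatorname{avg}_{B_\sigma}|g-Q|^2\le(\sigma^{2+\beta}\varepsilon)^2,\qquad\sup_{B_\sigma}|g-Q|\le\sigma^2(\sigma^\beta\varepsilon)^\gamma.$$

*Proof.* Constants may depend on $\Lambda$, $N$ and $d$. By (H1), $|g|\le Ct$ on $B_3$ and $\|g\|_{L^2(B_3)}\le C\varepsilon$.

Let $s=s(\zeta)$ be the least eigenvalue of $M=M(\zeta)$. It is concave and $s(0)\ge1/\Lambda$. Along each ray in $K$, its slope is therefore at most $-1/(2\Lambda^2)$ wherever $s\le1/(2\Lambda)$. Hence
$$|\{\zeta\in K:|s|\le\tau\}|\le C\tau\qquad(\tau>0).\tag{7}$$
There is also $\varrho=\varrho(\Lambda)>0$ with $B_{3\varrho}\subset K$ and $s\ge1/(2\Lambda)$ on $B_{3\varrho}$.

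If $s>0$, put $\tilde x=M^{-1}w$. This would be the encoder if $g$ and $e$ vanished. We have $dw=\det M\,d\tilde x$ and $\det M\le Cs$. Write $|u|_M^2=u\cdot Mu$. For $|\tilde x|<2$, comparing $x$ with $\tilde x$ in (H2) gives
$$\Phi:=\zeta\cdot(g(x)-g(\tilde x))+\varepsilon^2\ \ge\ \tfrac12|x-\tilde x|_M^2\ \ge\ \tfrac s2|x-\tilde x|^2.\tag{8}$$
Put $\delta=\varepsilon^{1-\gamma/4}$. Call a pair $(w,\zeta)\in Y$ *short* if $s>\delta$ and $|x-\tilde x|\le1$. Let $S$ be the set of short pairs.

**Step 1. Pairs that are not short.** Let $u_1,\dots,u_\nu$ be orthonormal eigenvectors of $M$, with $u_1$ belonging to $s$. For $|x|<1$ and $|u|\le1$, (H2) gives
$$(w-Mx)\cdot u-\tfrac12u\cdot Mu\le\Lambda(|g(x)|+|g(x+u)|)+\varepsilon^2.\tag{9}$$
Suppose that $|x|<1$, $|s|>\delta$, and the pair is not short. Then some $u=\pm u_i/\sqrt\nu$ makes the left side of (9) at least $|s|/(2\nu)$. If $s<0$, take $i=1$. If $s>0$, take $i$ with $|(x-\tilde x)\cdot u_i|>1/\sqrt\nu$. Thus
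$$|g(x)|+\sum_{i,\pm}|g(x\pm u_i/\sqrt\nu)|\ge c|s|.\tag{10}$$

Next suppose that $s>\delta$, $|\tilde x|<2$, and the pair is not short. By (H1),
$$\Phi\le C\varepsilon^{1-2\beta}|x-\tilde x|^2+\Lambda(g_0(x)+g_0(\tilde x)).$$
Since $\varepsilon^{1-2\beta}=o(\delta)$, (8) gives
$$s\le|x-\tilde x|_M^2\le C(g_0(x)+g_0(\tilde x)).\tag{11}$$
In both situations, $|s|\le Ct$.

**Step 2. Restriction to short pairs.** We claim that there is $R\ge0$ on $B_1$, with $\|R\|_{L^2}\le C\varepsilon$ and $\|R\|_{L^1}=o(\varepsilon)$, such that
$$\Big|\int_S\zeta\cdot(\xi(x)-\xi(\tilde x))\,\omega\,dw\,d\zeta\Big|\le\int|\xi|R\tag{12}$$
for every $\xi$ as in (H4) with $\int\xi=0$. For such $\xi$, the integral of $\zeta\cdot\xi(\tilde x)$ over a whole slice with $s>\delta$ vanishes. In view of (H4), we only have to bound the mass that the other pairs place at $x$ and at $\tilde x$.

*Mass at $x$.* Let $j(x,\zeta)\le N$ be the density of the image of Lebesgue measure on $(Y\setminus S)\cap\{|x|<1\}$ under $(w,\zeta)\mapsto(x,\zeta)$. Put $R_1(x)=\int j\,d\zeta$ and $m(\zeta)=\int j\,dx$.

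By Step 1, $m$ vanishes unless $|s|\le Ct$. In that case (9) gives $|w|\le C$ and $|w\cdot u_1|\le Ct$, so $m\le Ct$. If $|s|>\delta$, (10) also gives
$$m(\zeta)\le C\,|\{x\in B_2:|g(x)|\ge c|s|\}|\le C\varepsilon^2/s^2.$$
By (7), $\|R_1\|_{L^1}\le C\delta t+C\varepsilon^2/\delta=o(\varepsilon)$. Write $R_1^2$ as a double integral and order the two values of $|s|$. Then (7) gives $R_1(x)^2\le C\int|s|\,j\,d\zeta$. Therefore
$$\|R_1\|_{L^2}^2\le C\int|s|\,m\,d\zeta\le C\delta^2t+C\int_{B_2}\int_{c|s|\le|g(x)|}|s|\,d\zeta\,dx\le C\varepsilon^2.$$

*Mass at $\tilde x$.* For $s>\delta$, let $E_\zeta$ be the set of $\tilde x\in B_1$ whose pair is not short. Put $R_2=\int_{s>\delta}1_{E_\zeta}\det M\,d\zeta$.

By (11), both $x$ and $\tilde x$ lie in an ellipsoid $\{|\cdot|_M\le C\}$, and $g_0\ge cs$ at one of them. This ellipsoid is covered by $C(\det M)^{-1/2}$ unit balls. So its subset where $g_0\ge cs$ has measure at most $C(\det M)^{-1/2}\varepsilon^2/s^2$. By (H3) and $\det M\le C$, the same bound holds for the measure of the corresponding $w$. Thus $|E_\zeta|\le C(\det M)^{-3/2}\varepsilon^2/s^2$. Minkowski's inequality and (7) give
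$$\|R_2\|_{L^2}\le C\varepsilon\int_{0<s\le Ct}\frac{(\det M)^{1/4}}{s}\,d\zeta\le C\varepsilon\int_{0<s\le Ct}s^{-3/4}\,d\zeta\le C\varepsilon t^{1/4}.$$
So (12) holds with $R=C(R_1+R_2+\varepsilon^{3/2})$.

**Step 3. Energy estimate.** Take $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{3/4}$. Let $\hat g=g-\int\eta^2g/\int\eta^2$, and test (12) with $\xi=\eta^2\hat g$. Only $S_2=S\cap\{|\tilde x|<2\}$ contributes. On this set,
$$\zeta\cdot(\xi(x)-\xi(\tilde x))=\eta^2(x)(\Phi-\varepsilon^2)+(\eta^2(x)-\eta^2(\tilde x))\,\zeta\cdot\hat g(\tilde x).$$
By (8), $|\eta^2(x)-\eta^2(\tilde x)|\le C\eta(x)(\Phi/s)^{1/2}+C\Phi/s$. Young's inequality therefore gives
$$\int_{S_2}\eta^2(x)\Phi\le C\varepsilon^2+C\int_{S_2}\frac{|\hat g(\tilde x)|^2+\Phi|\hat g(\tilde x)|}{s}.$$
On each slice of $S_2$ we have
$$\int dw\le Cs,\qquad\int|\hat g(\tilde x)|^2dw\le Cs\varepsilon^2,\qquad\int\Phi^2dw\le C\varepsilon^2,\tag{13}$$
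where the last bound uses (H3). By Cauchy–Schwarz, a slice contributes at most $C\varepsilon^2(1+s^{-1/2})$ to the integral on the right. This is integrable by (7). Hence
$$\int_{S\cap\{|x|\le3/4\}}\Phi\,dw\,d\zeta\le C\varepsilon^2.\tag{14}$$

**Step 4. Compactness.** Consider any sequence of data with $\varepsilon\to0$. For $s>0$, define
$$\psi_\zeta(\tilde x)=\max_{x'\in\overline B_L}\big(\zeta\cdot g(x')+e(x')-\tfrac12|x'-\tilde x|_M^2\big).$$
This function is locally Lipschitz. By (H2), for a.e. $(\tilde x,\zeta)$ with $|\tilde x|<2$,
$$\nabla\psi_\zeta(\tilde x)=M(x-\tilde x),\qquad-\varepsilon^2\le\psi_\zeta(\tilde x)-\zeta\cdot g(\tilde x)\le\Phi.$$
Fix $s_0>0$. For small $\varepsilon$, Step 1 shows that all pairs with $s\ge s_0$ and $|\tilde x|<2$ are short. By (8), they satisfy $|x-\tilde x|^2\le Ct/s_0\to0$. So (14) yields
$$\int_{s\ge s_0}\int_{B_{2/3}}\big(|\nabla\psi_\zeta|^2+|\psi_\zeta-\zeta\cdot g|\big)\,d\tilde x\,d\zeta\le C(s_0)\varepsilon^2.\tag{15}$$

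Let $\psi^\pm$ be the average of $\psi_\zeta$ over the ball of radius $\varrho$ about $\pm\varrho\mathbf e_k$. Then
$$-\psi^--\varepsilon^2\le\varrho g_k\le\psi^++\varepsilon^2.$$
By (15), the functions $\psi^\pm/\varepsilon$ are bounded in $H^1(B_{2/3})$, and their sum tends to zero in $L^1$. By Rellich's theorem, a subsequence of $g/\varepsilon$ converges in $L^2(B_{2/3})$ to some $g^\infty$.

**Step 5. The limit system.** Define
$$\mathbb A^{kl}_{ij}=\int_{K\cap\{s>0\}}\zeta_k\zeta_l\,(\operatorname{cof}M)_{ij}\,\omega\,d\zeta.$$
These coefficients are bounded. The slices $\zeta\in B_{3\varrho}$ give $\mathbb A^{kl}_{ij}Z^k_iZ^l_j\ge c|Z|^2$ for all matrices $Z$. Both bounds depend only on $\Lambda$ and $d$. Pass to a subsequence along which the coefficients converge, and keep the name $\mathbb A$ for the limit.

Let $\xi\in C_c^\infty(B_{1/2})$ have mean zero. The integral in (12) is $o(\varepsilon)$. We split it into three parts.

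- Pairs with $s<s_0$ and $|x|\le\frac34$. Here the integrand is at most $C(\Phi/s)^{1/2}$. By Cauchy–Schwarz, (7), (13) and (14), the contribution is $O(\varepsilon\sqrt{s_0})$.
- Pairs with $s<s_0$ and $|x|>\frac34$. Only $|\tilde x|<\frac12$ matters, and then $\Phi\ge s/32$. By (13), these pairs have measure at most $C\min\{s,\varepsilon^2/s^2\}\le C\varepsilon s^{-1/2}$ in each slice. The contribution is again $O(\varepsilon\sqrt{s_0})$.
- Pairs with $s\ge s_0$. Only $\tilde x\in B_{2/3}$ matters, and $\xi(x)-\xi(\tilde x)=D\xi(\tilde x)M^{-1}\nabla\psi_\zeta+O(|x-\tilde x|^2)$. Change variables to $\tilde x$, integrate by parts, and use (15) and (7). The contribution is $-\int g_l\,\mathbb A^{kl}_{ij}\partial_{ij}\xi_k+O(\varepsilon s_0)+o(\varepsilon)$.

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $s_0\to0$. We obtain $\int g^\infty_l\,\mathbb A^{kl}_{ij}\partial_{ij}\xi_k=0$. Derivatives of test functions have mean zero, so each first derivative of $g^\infty$ solves a homogeneous elliptic system with constant coefficients in $B_{1/2}$.

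By interior estimates and the first bound in (H1), $|D^3g^\infty|\le C(\Lambda,d)$ on $B_{1/4}$. Let $Q^\infty$ be the second-order Taylor polynomial of $g^\infty$ at $0$. We can fix $\sigma$, depending only on $\Lambda$ and $d$, so that $|g^\infty-Q^\infty|\le\frac12\sigma^{2+\beta}$ on $B_\sigma$. Then $Q=\varepsilon Q^\infty$ eventually satisfies the first conclusion.

**Step 6. The uniform bound.** Suppose that $\tau=|g(x')|\ge\varepsilon$ for some $x'\in B_1$. Choose $\zeta\in B_{3\varrho}$ with $\zeta\cdot g(x')\ge\varrho\tau$, such that the slice of $Y$ contains almost all of $B_{2\Lambda}$. For $|\tilde x-x'|\le c\sqrt\tau$ we have $\psi_\zeta(\tilde x)\ge\varrho\tau/2$, and hence $|g(x)|\ge c\tau$. These pairs are short, so $x\in B_3$.

By (H3), $\tau^{\nu/2}\le C\varepsilon^2/\tau^2$. Thus $\sup_{B_1}|g|\le C\varepsilon^{4\gamma}$. Since $Q=O(\varepsilon)$, the second conclusion eventually holds too.

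Every sequence of data with $\varepsilon\to0$ therefore has a subsequence that satisfies both conclusions. This proves the lemma. ∎

## E Smoothness Near Good Points

**Proposition E.1.** *The map $f$ is $C^{2,\beta}$ near every good point.*

*Proof.* Let $x_0$ be good, and let $T$ be the Taylor polynomial of $f$ there. We choose constants in the order $\Lambda,\sigma,N,\varepsilon_0,r_0$. Below, $c$ and $C$ are independent of these choices, provided that $\varepsilon_0$ and then $r_0$ are small enough. The constant $C_\sigma$ may depend on $\sigma$. Put
$$r_k=\sigma^kr_0,\qquad\varepsilon_k=\sigma^{k\beta}\varepsilon_0,\qquad R_k=r_0+\sum_{j\ge k}\varepsilon_j^{-2}r_j.$$
The ratio $R_0/r_0$ is finite and independent of $r_0$. So for small $r_0$ we have $|f-T|\le\varepsilon_0r_0^2$ on $B(x_0,2R_0)$. Since $8\beta\le1$ and $2\beta\le\alpha$, we can also make $r_k/\varepsilon_k^8$ and $r_k^\alpha/\varepsilon_k^2$ as small as we wish, uniformly in $k$.

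We prove by induction that for every $x\in B(x_0,R_k)$ there is a quadratic polynomial $P_{k,x}$ with
$$\operatorname{avg}_{B(x,r_k)}|f-P_{k,x}|^2\le\varepsilon_k^2r_k^4,\qquad\sup_{B(x,r_k)}|f-P_{k,x}|\le\varepsilon_k^\gamma r_k^2.\tag{16}$$
Campanato's criterion then proves the proposition. We start with $P_{0,x}=T$.

Assume (16) up to level $k$, and fix $x_1\in B(x_0,R_{k+1})$. Write $r=r_k$, $\varepsilon=\varepsilon_k$, $L=\varepsilon^{-2}$, $P=P_{k,x_1}$, $J=DP(x_1)$, and
$$g(x)=r^{-2}(f-P)(x_1+rx).$$
It suffices to verify the hypotheses of Lemma D.1. We can then set $P_{k+1,x_1}=P+r^2Q((\cdot-x_1)/r)$.

**Step 1. Comparison of scales.** All norms on quadratic polynomials are equivalent. Comparing consecutive levels in (16) and summing gives
$$|P_{k,x}(x')-P_{j,x}(x')|\le C_\sigma\varepsilon_j(r_j+|x'-x|)^2\qquad(j\le k,\ x\in B(x_0,R_k)).\tag{17}$$
In particular $|D^2P|\le C$. Also $(x_1,P(x_1),J)$ tends to $(x_0,f(x_0),Df(x_0))$ as $r_0\to0$, uniformly in $k$ and $x_1$.

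Cover $\overline B(x_1,Lr)$ by balls $B(\hat x,r)$ of bounded overlap, with centers in $\overline B(x_1,Lr)\subset B(x_0,R_k)$. For each center, let $j\le k$ be the largest index with $|\hat x-x_1|\le r_j$, or $j=0$ if there is none. In the first case, (16) gives $|P_{j,\hat x}-P_{j,x_1}|\le C\varepsilon_jr_j^2$ on $B(x_1,2r_j)$. In the second case both polynomials equal $T$. By (17),
$$|P_{k,\hat x}-P|\le C_\sigma\varepsilon r^2(1+|\hat x-x_1|/r)^{2+\beta}\quad\text{on }B(\hat x,r).$$
This proves (H1), with $g_0$ the rescaled maximum of the functions $|f-P_{k,\hat x}|1_{B(\hat x,r)}$.

We also have
$$|f(x)-P(x_1)-J(x-x_1)|\le C(r+|x-x_1|)^2\qquad(x\in B).\tag{18}$$
For $|x-x_1|<r$ this follows from (16). For $r_{j+1}\le|x-x_1|<r_j$ with $j<k$, use (16) at level $j$ and (17), with $\varepsilon_0^\gamma\le\sigma^2$ and $C_\sigma\varepsilon_0\le1$. For $|x-x_1|\ge r_0$, use (17) with $j=0$. In this last case, $|f-T|\le\varepsilon_0r_0^2$ inside $B(x_0,2R_0)$, and $|f-T|\le C|x-x_0|^2\le4C|x-x_1|^2$ outside it.

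**Step 2. Near and far slopes.** Put $\tilde q=(x_1,P(x_1))$ and $\tilde a=\nabla H(\tilde q)$. A ball of fixed radius about $\tilde a$ lies in $\Omega$. Parametrize the data by
$$y(w,\zeta)=\tilde a+(rw-J^\top\zeta,\ \zeta).$$
For $q=\tilde q+(\Delta x,\Delta v)$, identity (3) becomes
$$(\ell^q-\ell^{\tilde q})(y(w,\zeta))=r\,w\cdot\Delta x+\zeta\cdot(\Delta v-J\Delta x)-b(q,\tilde q).\tag{19}$$
Define $M$ by
$$u\cdot M(\zeta)u=D^2H(\tilde q)[(u,Ju),(u,Ju)]-\zeta\cdot D^2P[u,u].$$
Applying (6) along the graph of $f$ at $x_0$, and then continuity, gives $M(0)\ge cI$. For $q\in q(B)$, Taylor's formula and (18) give
$$b(q,\tilde q)=\tfrac12\Delta x\cdot M(0)\Delta x+O((r+|\Delta x|)^3).\tag{20}$$

Call the slopes $q(x_1+rx)$ with $|x|\le L$ *near*. For them, (19) equals
$$r^2\big(w\cdot x-\tfrac12x\cdot M(\zeta)x+\zeta\cdot g(x)+e(x)\big),\qquad|e|\le CrL^3\le\varepsilon^2/2,\tag{21}$$
where $e$ is continuous and independent of $(w,\zeta)$.

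Call the other slopes in $\Gamma$ *far*. They satisfy
$$|q-\tilde q|\ge Lr,\qquad b(q,\tilde q)\ge c|q-\tilde q|^2,\qquad|\Delta v-J\Delta x|\le C|q-\tilde q|^2.\tag{22}$$
In a small fixed neighborhood of $q(x_0)$, this follows from (18) and (20). Outside that neighborhood it follows from (6), since $\tilde q\to q(x_0)$ as $r_0\to0$.

**Step 3. Freezing the far constraints.** Let
$$\tilde K=\{\zeta:\ y(0,\zeta)\in\Omega,\ \ \zeta\cdot(\Delta v-J\Delta x)\le b(q,\tilde q)\text{ for all far }q\}.$$
This set is convex, and $B_c\subset\tilde K\subset B_C$ by (22). Put $\kappa=\varepsilon^{3/2}$, $K=(1-\kappa)\tilde K$ and $\omega(\zeta)=\rho(y(0,\zeta))$. The bounds on $K$, $\omega$ and $M$ fix $\Lambda$, independently of $\sigma$.

Let $Y'$ be the set of $(w,\zeta)$ such that $y(w,\zeta)\in\Omega_0$ and the active slope there is near. Write that slope as $q(x_1+r\,x(w,\zeta))$. Let $Y=Y'\cap\{\zeta\in K\}$. Then (H2) follows from (21) and Lemma C.1(a), and (H3) follows from (5). Both hold on all of $Y'$.

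Suppose that $|w|<2\Lambda$ and $\zeta\in K$. The point $y(0,\zeta)$ is at distance at least $c\kappa$ from $\partial\Omega$, so $y(w,\zeta)\in\Omega$. Since $\kappa L=\varepsilon^{-1/2}$ is large, the value of (19) at a far slope is at most
$$2\Lambda r|q-\tilde q|-c\kappa|q-\tilde q|^2\le-Lr^2.$$
At $q(x_1)$ its value is at least $-Cr^2$. So no far slope is active, and $Y$ contains almost all of $B_{2\Lambda}\times K$.

Conversely, suppose that $(w,\zeta)\in Y'$ and $|x(w,\zeta)|<1$. Then $|\zeta|\le C$, and comparison with neighboring points in (H2) gives $|w|\le C$. So (19) is at most $Cr^2$ at the active slope, and hence at every far slope. By (22),
$$\zeta\cdot(\Delta v-J\Delta x)\le(1+C/L)\,b(q,\tilde q)\le(1+\kappa)\,b(q,\tilde q)$$
for all far $q$. Moreover, $y(0,\zeta/(1+\kappa))$ is a convex combination of $y(w,\zeta)$ and $\tilde a-(rw/\kappa,0)$, both in $\Omega$. Thus $\zeta\in(1+\kappa)\tilde K$.

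Finally, $\mathbb E[X\mid A]=A$ implies, for $\xi$ as in (H4),
$$\int_{Y'}(z-h(x_1+rx))\cdot\xi(x)\,\rho(y(w,\zeta))\,dw\,d\zeta=0,$$
where $z$ is the last component of $y(w,\zeta)$. The slices $\zeta\in(1+\kappa)\tilde K\setminus K$ have total measure $O(\kappa)$. On the slices $\zeta\in K$, for $|x|<1$, we have $z-h=\zeta+O(r)$ and $\rho=\omega+O(r^\alpha)$. By the density bound, the resulting errors total at most $C(\kappa+r^\alpha)\|\xi\|_{L^1}$. This proves (H4) and completes the induction. ∎

## F Proof of Theorem 1

**Indefinite Hessian.** Work in the coordinates of Section C. Put $\varphi_z(x)=H(q(x))-z\cdot f(x)$, so that $\ell^{q(x)}(w,z)=x\cdot w-\varphi_z(x)$. Where the derivatives exist, define
$$\Theta(x,z)=(\nabla\varphi_z(x),z),\qquad M_x(z)=D^2\varphi_z(x).$$
Both are affine in $z$, and $\Theta(x,h(x))=a(x)$. Suppose $q(x)\in\Gamma$. By Lemma C.1(a) and the conditions for a maximum, the pool of $a(x)$ is $\Theta(x,K(x))$, and $M_x\ge0$ on $K(x)$.

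Call $x$ *regular* if $f$ is $C^{2,\beta}$ near $x$, $q(x)\in\Gamma$ is the only active slope at $a(x)$, $h(x)\in\operatorname{int}K(x)$, and $M_x(h(x))>0$. Good points are regular, by Proposition E.1 and (6).

Let $x_0$ be regular and $z_0\in\operatorname{int}K(x_0)$. Then $M_{x_0}(z_0)>0$, since $M_{x_0}$ is affine, nonnegative on $K(x_0)$ and positive at $h(x_0)$. A slope that is active at a relative interior point of a pool is active on the whole pool. So $q(x_0)$ is the only active slope at $\Theta(x_0,z_0)$.

For $(x,z)$ near $(x_0,z_0)$, any active slope at $\Theta(x,z)$ therefore has the form $q(x')$ with $x'$ near $x_0$. It satisfies $\Theta(x',z)=\Theta(x,z)$. As $\Theta$ is a local $C^{1,\beta}$ diffeomorphism, $x'=x$. Hence $q(x)\in\Gamma$ is the unique active slope there, and $z\in K(x)$.

Taking $z_0=h(x_0)$ shows that the regular points form an open set, over which $\Gamma\cap V$ is the whole graph of $f$. So $x\mapsto a(x)$ is a $C^{2,\beta}$ parametrization of $\Xi$. It pulls $D^2W$ back to $M_x(h(x))$, which proves (i).

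The same argument shows that $\Theta$ is a diffeomorphism on the open set $\{(x,z):x\text{ regular},\ z\in\operatorname{int}K(x)\}$. By Lemma C.2, its image agrees with $\Omega_V$ up to a null set. Setting $\mathcal A(\Theta(x,z))=a(x)$ proves (iii).

By a change of variables, the coordinate $x$ of the output has the density
$$\int_{K(x)}\rho(\Theta(x,z))\det M_x(z)\,dz>0.$$
For a.e. regular $x$, unbiasedness gives
$$\int_{K(x)}(z-h(x))\,\rho(\Theta(x,z))\det M_x(z)\,dz=0.\tag{23}$$
As $x\to x_0$, each interior point of $K(x_0)$ eventually lies in $K(x)$, as shown above. Conversely, limits of points of the pools of $a(x)$ lie in the closure of the pool of $a(x_0)$. So $1_{K(x)}\to1_{K(x_0)}$ a.e., and both integrals are continuous in $x$. This proves (ii), and it proves (23) at every regular point, which is (iv).

**Negative definite Hessian.** For distinct $a,a'\in\Xi$ near $a^*$, strict concavity would give $\ell_a(a')>W(a')=p(a')$. So $a^*$ is isolated in $\Xi$ and is an atom of $\mu$. Its pool has positive volume and barycenter $a^*$. Put $\mathcal A=a^*$ on the interior of the pool.

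**Positive definite Hessian.** Let $y\in\Omega_0$ have its active point $a$ near $a^*$. We have $\ell_a=p\ge W$ on the segment $[y,y^-]$, so strict convexity forces $y=a$. Thus $a$ is the only active point at $a$. If $y'$ is near $a$, any active point $a'$ at $y'$ is near $a$, and $W(y')\le\ell_{a'}(y')$ forces $a'=y'$. So $\mathcal A$ is the identity near $a$, and $\mu$ has density $\rho$ there.

Let $\Xi_{\rm reg}$ be the union, over all $a^*\in\Xi\cap\mathcal S$, of the open pieces of $\Xi$ just obtained. Let $\Omega_{\rm reg}$ be the union of the relative interiors of their pools. The local definitions of $\mathcal A$ agree, since each selects the unique active point. Countably many of the neighborhoods used cover $\Xi\cap\mathcal S$, so $\mu(\mathcal S\setminus\Xi_{\rm reg})=0$. ∎

## G Proof of Theorem 2

For a quadratic form, $\ell_a(y)=W(y)-W(y-a)$. Hence
$$p(y)=W(y)-\min_{a\in\Xi}W(y-a).$$

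### G.1 The Manifold Has No Holes

We have $W(a-a')\ge0$ on $\Xi\times\Xi$. As in [12], Kirszbraun's theorem places $\Xi$ on the graph of a $1$-Lipschitz map $F$. Let $y\in\operatorname{graph}(F)\cap\Omega$. Then $p(y)\le W(y)$, so equality holds, and the active points at $y$ are the $a\in\Xi$ with $W(y-a)=0$. To prove (i), it suffices to show that every active point equals $y$.

Let $a$ be an active point farthest from $y$, and suppose $a\ne y$. The matrix $D^2W$ is orthogonal, so $\nabla W(a)$ is the unique active slope with the largest component in the direction $u=D^2W(a-y)$. The active points at $y+\tau u$ therefore tend to $a$ as $\tau\downarrow0$. So there are $y_i\in\Omega_0$, tending to $y$, whose active points tend to $a$.

Passing to the limit in Lemma B.1(b), we find $y^-\in\overline\Omega$ with $a=\theta y+(1-\theta)y^-$ and $p(y^-)=\ell_a(y^-)=W(y^-)$. By (2), $\ell_{y^-}\le p$. Also $\ell_{y^-}(y)=W(y)=p(y)$. Thus $\nabla W(y^-)$ belongs to $\partial p(y)$, the convex hull of the active slopes. This is impossible, because $|y^--y|>|a-y|$.

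### G.2 Pools in the Plane Are Uniformly Long

Use coordinates in which $W(a)=a_1a_2$, and fix $a^*\in\Xi\cap\Omega$. By (i), $\Xi$ is near $a^*$ the graph of a continuous, strictly increasing function of $u=a_1$. Regular points are dense, since they have full $\mu$-measure.

At a regular point, write the slope as $\lambda(u)^{-2}$ with $\lambda>0$, and put $\mathbf n=(-\lambda,1/\lambda)$. The pool is $\{a+s\mathbf n:s\in I(u)\}$ for an interval $I(u)$ with $0$ in its interior. On it, $p-W=s^2$. Equation (1) reads
$$\int_{I(u)}s\,j(s)\,\rho(a+s\mathbf n)\,ds=0,\qquad j(s)=1-s\lambda'(u)\ge0\ \text{ on }I(u).\tag{24}$$

Choose a closed coordinate rectangle $\Pi$ centered at $a^*$ whose concentric triple lies in $\Omega$ and on whose triple $\max\rho\le\frac32\min\rho$. Choose regular points $a^0,a^1$ in the interior of $\Pi$, on either side of $a^*$, with abscissas $u_0<u_1$. Write $\lambda_i$ and $\mathbf n_i$ for the values of $\lambda$ and $\mathbf n$ there. Take $t>0$ so small that $\pm t\in I(u_i)$, $a^i\pm t\mathbf n_i\in\Pi$, and $t|\lambda_1-\lambda_0|<u_1-u_0$. We show that all pools between $a^0$ and $a^1$ reach $\pm t$.

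Define the increasing function
$$\chi(y_1)=\min\{a_2+t^2/(a_1-y_1):a\in\Xi,\ a_1>y_1\}.$$
At a point of its graph in $\Omega$, we have $p-W=t^2$, and the active points are the minimizers. Indeed, points of $\Xi$ with $a_1\le y_1$ cannot be active there, because $\Xi$ is monotone. Conversely, $a+t\mathbf n$ lies on this graph whenever $a$ is regular and $t\in I(u)$.

The mixed derivative of $t^2/(a_1-y_1)$ is negative, so the abscissas of minimizers are nondecreasing in $y_1$. The part of the graph over $(u_0-t\lambda_0,u_1-t\lambda_1)$ lies in $\Pi$, and its active points lie on the arc from $a^0$ to $a^1$. By the same monotonicity, $a+t\mathbf n\in\Pi$ whenever $a$ is a regular point of this arc and $t\in I(u)$.

The Lipschitz map $y\mapsto(y_1,(p-W)(y))$ sends $\Omega\setminus\Omega_{\rm reg}$ to a null set. So we may choose $t$ such that, for a.e. $y_1$, all points of $\{p-W=t^2\}$ above $y_1$ lie in $\Omega_{\rm reg}$. Then a.e. $y_1$ in the above interval equals $u-t\lambda(u)$ for a regular $u\in[u_0,u_1]$ with $t\in I(u)$. This map has derivative $j(t)$, so
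$$u_1-u_0-t(\lambda_1-\lambda_0)\le\int j(t)\,1_{t\in I(u)}\,du,$$
where the integral is over the regular $u\in[u_0,u_1]$. The symmetric argument applies to $-t$. Adding the two inequalities gives
$$2(u_1-u_0)\le\int\big(j(t)1_{t\in I(u)}+j(-t)1_{-t\in I(u)}\big)\,du.\tag{25}$$

If both $\pm t$ lie in $I(u)$, the integrand equals $2$. Otherwise it is smaller. To see this, suppose that $t\in I(u)$, $-t\notin I(u)$, and $j(s)=1+ks$ with $k>0$. The segment $a+[-t,t]\mathbf n$ lies in the triple of $\Pi$, so (24) gives
$$t^2/2+kt^3/3\le\tfrac32\cdot t^2/2.$$
Hence $j(t)\le\frac74$. The case $k\le0$ is immediate, and the roles of $t$ and $-t$ are symmetric.

Thus (25) forces a.e. $u\in[u_0,u_1]$ to be regular with $\pm t\in I(u)$. By compactness, every $a$ on the arc has a vector $\mathbf n=(-\lambda,1/\lambda)$ such that $a\pm t\mathbf n$ lie in $\Pi$ and in the pool of $a$. In particular, $\lambda$ and $1/\lambda$ are uniformly bounded.

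For $a'\in\Xi$, write $a'-a=k_1(\lambda,1/\lambda)+k_2\mathbf n$. Since $a$ is active at $a\pm t\mathbf n$,
$$W(a'-a)=k_1^2-k_2^2\ge2t|k_2|.$$
As $k_2$ is bounded, $W(a'-a)\ge c|a'-a|^2$.

### G.3 Every Point Is Good

Return to the coordinates of Section C at $a^*$. By (i), we may shrink $B$ so that $q(B)\subset\Gamma$. Section G.2 shows that every $x$ near $x^*$ satisfies (6) and $[h(x)-t,h(x)+t]\subset K(x)$. The paraboloids in the proof of Lemma C.2 then show that $f$ is $C^{1,1}$ near $x^*$. So a.e. nearby $x$ is good, and hence regular. It remains to show that $f''$ has an essential limit at $x^*$.

Let $\kappa^-\le\kappa^+$ be its essential lower and upper limits. Put $h^*=h(x^*)$ and
$$j^\pm(z)=1-f'(x^*)^2-(z-h^*)\kappa^\pm.$$
These functions are positive at $h^*$, by (6). Choose sequences of regular points tending to $x^*$ along which $f''\to\kappa^\pm$ and the intervals $K(x)$ converge to intervals $K^\pm$. Then $K^\pm\subset\overline{K(x^*)}$ and $j^\pm\ge0$ on $K^\pm$. By (23),
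$$\int_{K^\pm}(z-h^*)\,j^\pm(z)\,\rho(\Theta(x^*,z))\,dz=0.\tag{26}$$

Suppose that $z\in\operatorname{int}K(x^*)$ and that both $j^\pm(z)$ are positive. Then $\varphi_z$ is strictly convex near $x^*$. As in Section F, the active slopes near $\Theta(x^*,z)$ are close to $q^*$. So $z\in K(x)$ for all $x$ near $x^*$, and $z\in K^+\cap K^-$.

For $z>h^*$ we have $j^-\ge j^+$, so interior points of $K^+$ above $h^*$ belong to $K^-$. Likewise, interior points of $K^-$ below $h^*$ belong to $K^+$. Therefore
$$(z-h^*)\,(j^-1_{K^-}-j^+1_{K^+})\ge0\quad\text{a.e.}$$
Near $h^*$ this function equals $(z-h^*)^2(\kappa^+-\kappa^-)$. By (26), its integral against $\rho$ vanishes. Hence $\kappa^+=\kappa^-$, and $f$ has a second-order expansion at $x^*$. So $x^*$ is good, and $a^*\in\Xi_{\rm reg}$. ∎
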